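# The Dimension of Weak Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting turns a weak learner with advantage $\gamma$ and a base class of VC-dimension $d$ into a strong learner, at an optimal sample cost proportional to $d/\gamma^2$. This rewards weak hypotheses that are simpler than the target. We ask when such hypotheses exist. If one analytic piece of the decision boundary has $r$ degrees of freedom, then no base class of VC-dimension below $r$ has a positive advantage. The same holds for arbitrary functions of boundedly many of its members. The threshold $r$ is exact for halfspaces and polynomial threshold functions. For a Boolean function $g$ of several halfspaces in high dimension, the least dimension of a weak learner is the ambient dimension times the threshold degree of $g$, up to a logarithmic factor. We also determine the worst-case trade-off between dimension and advantage for finite classes. As a by-product, the VC-dimension and sign-rank hierarchies are strict at every level under Boolean combinations.

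## 1 Introduction

Kearns and Valiant [20] asked whether a learner that barely beats a coin toss can be made arbitrarily accurate. Schapire [23] showed that it can, and AdaBoost [13] made the conversion practical. The usual account of why this is useful has two halves. First, crude rules of thumb can be taken from a much simpler class than the target. Second, a vote among such rules is accurate.

The second half is well understood. Suppose the weak learner has error at most $1/2-\gamma$ and outputs hypotheses from a class of VC-dimension $d$. Larsen and Ritzert [21] proved that
$$O\left(\frac{d}{\varepsilon\gamma^2}+\frac{\ln(1/\delta)}{\varepsilon}\right) \tag{1}$$
samples suffice for error $\varepsilon$ with probability $1-\delta$, and that this is optimal for $2^{-d}<\gamma<1/80$. Learning a target class of VC-dimension $D$ directly takes $\Theta((D+\ln(1/\delta))/\varepsilon)$ samples [11, 17]. Comparing the two gives
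$$d=\Omega(\gamma^2 D). \tag{2}$$
This is tight for the class in the lower bound of [21]. There, the loss in accuracy is fully repaid in simplicity.

This paper is about the first half. Inequality (2) becomes empty once $\gamma<1/\sqrt D$. It leaves open, for example, that halfspaces in any dimension have a weak learner of VC-dimension ten whose advantage depends only on the dimension. Given a target class, how simple can a weak learner for it be?

We show that for the basic geometric classes it cannot be simpler at all. Every base class that is closed under negation and has some positive advantage on halfspaces in $\mathbb R^p$ satisfies
$$d\ \ge\ p+1,$$
which is the VC-dimension of the halfspaces themselves. So for halfspaces, the first term of (1) exceeds the cost of direct learning by the full factor $\gamma^{-2}$, whatever weak learner is used. More generally, the parameters of one analytic piece of a decision boundary cannot be divided among several weak hypotheses. Different pieces can sometimes be separated, and for functions of halfspaces we determine to what extent.

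### 1.1 Base classes and their dimension

Concepts and hypotheses are functions $\mathcal X\to\{-1,1\}$. For a target $c$ and a distribution $\mathcal D$, let $\mathcal L_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$. We write $\lg$ for the binary logarithm and always take $0<\gamma<1/2$.

**Definition 1.** A class $\mathcal H$ is a *$\gamma$-base* for a class $\mathcal C$ if, for every $c\in\mathcal C$ and every finitely supported $\mathcal D$, some $h\in\mathcal H$ has $\mathcal L_{\mathcal D}(h)\le 1/2-\gamma$. The *weak dimension* of $\mathcal C$ is the least VC-dimension of a class that is a $\gamma$-base for some $\gamma>0$.

The outputs of any $\gamma$-weak learner form a $\gamma$-base, regardless of its sample size and running time. Conversely, under the usual measurability conditions, empirical risk minimization over a $\gamma$-base of finite VC-dimension is a $(\gamma/2)$-weak learner. Our lower bounds assume nothing about $\mathcal H$ except its dimension.

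The next definition counts the independent ways in which the parameters can move one piece of the decision boundary.

**Definition 2.** A class $\mathcal C$ on $\mathbb R^p$ has *boundary rank at least $r$* if there are open sets $U\subseteq\mathbb R^p$ and $V\subseteq\mathbb R^W$ and a real analytic $F:U\times V\to\mathbb R$ such that:

1. For every $\theta\in V$, some concept in $\mathcal C$ equals $\operatorname{sign}F(x,\theta)$ at all $x\in U$ with $F(x,\theta)\neq0$.
2. For some $\theta^0\in V$ and some connected component $M$ of $\{x\in U: F(x,\theta^0)=0,\ \nabla_xF(x,\theta^0)\ne0\}$, the vectors $\nabla_\theta F(x,\theta^0)$, $x\in M$, span a space of dimension at least $r$.

The following values, for $p\ge2$, are verified in the supplementary material.

| Class on $\mathbb R^p$ | Parameters | Boundary rank at least |
|---|---|---|
| Halfspaces | $p+1$ | $p$ |
| Polynomial thresholds of degree $q$ | $\binom{p+q}{q}$ | $\binom{p+q}{q}-1$ |
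| One hidden layer of $n$ tanh units | $n(p+2)+1$ | $(n-1)(p+1)+1$ |

Our main result says that below the boundary rank, no advantage survives.

**Theorem 1.** *Let $\mathcal C$ have boundary rank at least $r\ge2$. For all $k,\ell\in\mathbb N$ and all $\gamma$, there is a finite set $\mathcal X_0\subset\mathbb R^p$ with the following property. If $\mathcal H$ is a union of $\ell$ classes of VC-dimension less than $r$, then there are $c\in\mathcal C$ and a distribution $\mathcal D$ on $\mathcal X_0$ such that*
$$\mathcal L_{\mathcal D}\big(f(h_1,\dots,h_k)\big)>1/2-\gamma$$
*for all $h_1,\dots,h_k\in\mathcal H$ and all $f:\{-1,1\}^k\to\{-1,1\}$.*

The case $k=\ell=1$ shows that the weak dimension is at least $r$. Larger $k$ rules out every other bounded way of combining simple hypotheses, including majorities of majorities.

Suppose $\mathcal H$ is closed under negation and has VC-dimension $d\geq1$. Split it according to the value at one point $x_0$. Each half has VC-dimension at most $d-1$, since if a half shatters $A$, then $\mathcal H$ shatters $A\cup\{x_0\}$. By Theorem 1 with $\ell=2$, a base that is closed under negation therefore has VC-dimension at least $r+1$. In the first two rows of the table, this is exactly the VC-dimension of $\mathcal C$ [10]. The same splitting writes these two classes as unions of two classes of VC-dimension $r$, so the threshold in Theorem 1 cannot be raised.

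The theorem also separates activation functions. A ReLU network of fixed architecture is a Boolean combination of boundedly many halfspaces, so building blocks of dimension $p$ suffice however large the network is. A wide tanh network needs building blocks whose dimension is proportional to its number of parameters.

For halfspaces we give explicit bounds. A *$(k,t)$-tree over $\mathcal H$* is a decision tree of depth at most $k$ whose queries are hypotheses from $\mathcal H$, at most $t$ of them distinct. Every function of $k$ hypotheses is a $(k,k)$-tree. Let $\mathcal X_b=\{0,2^{-b},2\cdot2^{-b},\dots,1\}^p$.

**Theorem 2.** *There is a universal constant $\alpha$ such that the following holds for all $p\ge2$ and*
$$b\ \ge\ \alpha\, k\,p^3\lg(p\ell t/\gamma).$$
*If $\mathcal H$ is a union of $\ell$ classes of VC-dimension less than $p$ on $\mathcal X_b$, then there are a halfspace and a distribution on $\mathcal X_b$ for which every $(k,t)$-tree over $\mathcal H$ has error greater than $1/2-\gamma$.*

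Thus with $b$-bit features, a weak learner of dimension less than $p$ has advantage below $p\,2^{-b/(\alpha p^3)}$. For $b\ge p^4$ this excludes even the inverse-polynomial advantage allowed by Kearns and Valiant.

These theorems have consequences outside learning. The *sign-rank* of a sign matrix is the least rank of a real matrix with that sign pattern.

**Corollary 1.** *Let $p\ge2$.*

1. *Some class of VC-dimension $p$ cannot be obtained by Boolean combinations of boundedly many sets from finitely many classes of VC-dimension $p-1$.*
2. *Some communication problem of sign-rank at most $p+1$ on $O_p(b)$-bit inputs requires $\Omega_p(\sqrt b)$ queries in every deterministic protocol whose oracles have sign-rank at most $p$.*

We next turn to boundaries with several pieces. For a non-constant $g:\{-1,1\}^m\to\{-1,1\}$, let $\mathcal C_g$ consist of all functions $g(c_1,\dots,c_m)$, where $c_1,\dots,c_m$ are halfspaces in $\mathbb R^p$. The *threshold degree* of $g$ is the least degree of a real polynomial $P$ with $g(y)P(y)>0$ for all $y$.

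**Theorem 3.** *Let $g$ have threshold degree $\Delta$, and let $p>m$. The weak dimension of $\mathcal C_g$ is at least $(p-m)\Delta$ and at most $O(p\Delta\lg(2\Delta))$.*

For $p\ge2m$, these bounds agree up to the factor $O(\lg(2\Delta))$. Intersections and majorities have $\Delta=1$, so their weak hypotheses need to describe only one halfspace. Parity has $\Delta=m$, and the AND–OR function of Minsky and Papert [22] has $\Delta=\Theta(m^{1/3})$. In contrast, every $g$ is an OR of ANDs. Hence every concept in $\mathcal C_g$ is a majority of majorities of single halfspaces, with margins depending only on $m$.

Finally, for finite classes a small advantage does buy a smaller dimension, but in the worst case only at a logarithmic rate.

**Theorem 4.** *Let $2\le|\mathcal X|<\infty$ and $\gamma\le1/8$. Every non-empty class $\mathcal C$ on $\mathcal X$ has a $\gamma$-base of VC-dimension at most*
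$$\frac{\lg|\mathcal C|}{\lg\lfloor 1/(4\gamma)\rfloor}+2\lg\lg|\mathcal X|+7.$$
*If $\mathcal C$ is the class of parities on $\{0,1\}^n$, then every $\gamma$-base has VC-dimension at least $\lg|\mathcal C|/\lg(8e/\gamma)-2$.*

### 1.2 Main ideas and earlier work

Alon, Gonen, Hazan and Moran [1] initiated a systematic study of boosting from simple classes, and da Cunha, Larsen and Zou [9] refined (1) for each individual base class. Both works fix the base class and ask which targets it can reach. We fix the target and allow every base class. To our knowledge, the weak dimension of halfspaces has not been determined before.

Our lower bounds use the VC-dimension only through the following theorem. Given a probability measure $\mu$, a *$\rho$-net* of $\mathcal H$ is a subset $N$ such that every $h\in\mathcal H$ has some $h'\in N$ with $\mu(h\ne h')\le\rho$.

**Theorem 5 (Haussler [19]).** *For every probability measure and every $0<\rho\le1$, a class of measurable functions of VC-dimension at most $d$ has a $\rho$-net of size at most $e(d+1)(2e/\rho)^d$.*

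The hard distribution is uniform on a thin layer around the boundary of a random target. No fixed function has a noticeable advantage on such layers. One would like to conclude by a union bound over a coarse net of $\mathcal H$. However, the layer has tiny volume, so a hypothesis could differ from its nearest net element on the entire layer. Halfspaces themselves do exactly this.

The main point is that a class of dimension below $r$ cannot. Any $r$ points drawn from a random layer behave almost like independent points. A fixed set of volume $\rho$ therefore covers much of the layer with probability only about $\rho^r$. At scale $\rho$, the class offers only $O(\rho^{-(r-1)})$ corrections to the previous net. The product of these two numbers is summable over dyadic scales. Hence the coarse net stays accurate on the layer, however thin the layer is.

This argument is a form of Dudley's chaining [10]. Bounded independence has been combined with range spaces in [15] and with chaining in [5]. For hyperplanes, our moment estimate is a relative of Busemann's inequality [6]. That no fixed function correlates with a random halfplane near its boundary is closely related to the discrepancy bound of Hatami, Hosseini and Lovett [18].

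For Theorem 3 we use the dual characterization of threshold degree, as in Sherstov's pattern matrix method [24]. It forces a weak hypothesis to follow at least $\Delta$ hyperplanes where they cross. The crossing region is too small to give the desired bound directly. A Ramsey argument over scales shows that one hypothesis must also follow each of these hyperplanes far from the others, and then their dimensions add up.

Several related hierarchy results are known. Counting shows that some VC classes are not bounded combinations of halfspaces [2]. Incidence bounds separate halfplanes from combinations of linear orders [3]. Infinite hierarchies for particular families of oracles appear in [8, 16]. We also recall the case $p=2$ of Corollary 1(1) being known in model theory, and do not claim it as new. Our contribution here is the separation of all consecutive levels, against arbitrary classes.

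Section 2 proves Theorems 1 and 2, Section 3 proves Theorem 3, and Section 4 proves Theorem 4.

## 2 Simple classes cannot follow a boundary

Write points as $x=(u,z)$ with $u\in[0,1]^{p-1}$ and $z\in[0,1]$, and let $\mu$ be Lebesgue measure on $[0,1]^p$. A *sheet* for $\mathcal C$ is a twice continuously differentiable function
$$G:[0,1]^{p-1}\times[0,1]^r\to[1/4,3/4]$$
such that for each $\theta$, some $c_\theta\in\mathcal C$ equals $\operatorname{sign}(z-G(u,\theta))$ wherever $z\ne G(u,\theta)$. Let $L$ bound the Lipschitz constant of $(u,z)\mapsto z-G(u,\theta)$ in the maximum norm, uniformly in $\theta$.

**The hard distributions.** Fix a width $0<\eta\le1/4$ and draw $\theta$ uniformly from $[0,1]^r$. To sample from $\mathcal D_\theta$, draw $u\in[0,1]^{p-1}$ and $s\in[-1,1]$ uniformly and output
$$x=(u,\ G(u,\theta)+\eta s),\qquad y=\operatorname{sign}(s).$$
We write $\mathcal D_\theta(A)$ for the probability that $x\in A$. It is zero whenever $\mu(A)=0$.

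**Two properties.** We need the following, for some $K\ge1$, $0<\kappa\le1$ and $\beta\ge0$.

* **(P1)** For every finite family $\mathcal A$ of measurable sets,
$$\mathbb E_\theta\max_{A\in\mathcal A}\mathcal D_\theta(A)\le K\Big(\sum_{A\in\mathcal A}\mu(A)^r\Big)^{\kappa}.$$
* **(P2)** For every measurable set $B$,
$$\mathbb E_\theta\big(\mathbb E_{\mathcal D_\theta}[y\,1_B(x)]\big)^2\le\beta.$$

Throughout, $\bar u$ denotes the vector $(u,1)$.

**Lemma 1.** *For halfspaces with $p\geq2$, the sheet $G(u,\theta)=1/4+\langle\theta,\bar u\rangle/(2p)$, with $r=p$ and $L=2$, satisfies (P1) and (P2) with $K=7$, $\kappa=p^{-2}$ and $\beta=12p\sqrt\eta$.*

**Lemma 2.** *Let $\mathcal C$ have boundary rank at least $r\ge2$. After an affine change of coordinates, $\mathcal C$ has a sheet satisfying (P1) and (P2), where $K$ and $\kappa$ do not depend on $\eta$, and $\beta\to0$ as $\eta\to0$.*

**Lemma 3.** *Suppose a sheet satisfies (P1) and (P2). Let $\mathcal H$ be a union of $\ell$ classes of VC-dimension less than $r$ on $\mathcal X_b$. Put $\Lambda=\ell er(2e)^{r-1}$, and let $\rho\le1$ be a power of two. Then there are $\theta$ and a distribution $\mathcal D$ on $\mathcal X_b$ such that every $(k,t)$-tree $T$ over $\mathcal H$ satisfies*
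$$\mathbb E_{\mathcal D}[c_\theta T]\ \le\ \frac{4tK}{\kappa}(2^r\Lambda\rho)^\kappa+(12\Lambda\rho^{1-r})^{k/2}\sqrt\beta+\frac{2L\,2^{-b}}{\eta}. \tag{3}$$

We first derive the two theorems. Since $\mathcal L_{\mathcal D}(T)=(1-\mathbb E_{\mathcal D}[c_\theta T])/2$, it suffices to make each term of (3) at most $\gamma/2$.

*Proof of Theorem 1.* Use the sheet of Lemma 2 and $t=k$. Choose $\rho$ to make the first term small. This choice does not depend on $\eta$. Then choose $\eta$ for the second term, and finally $b$ for the third. None of these choices depends on $\mathcal H$. Let $\mathcal X_0$ be the grid $\mathcal X_b$, written in the original coordinates. ∎

*Proof of Theorem 2.* Use Lemma 1 and put $\Gamma=\lg(p\ell t/\gamma)$. The first term is $28tp^2(2^p\Lambda\rho)^{1/p^2}$, which is at most $\gamma/2$ for some $\rho$ with $\lg(1/\rho)=O(p^2\Gamma)$. Then $\lg(12\Lambda\rho^{1-p})=O(p^3\Gamma)$, so the second term is at most $\gamma/2$ for some $\eta$ with $\lg(1/\eta)=O(kp^3\Gamma)$. The third term is at most $\gamma/2$ once $b\ge\lg(8/(\gamma\eta))$. ∎

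### 2.1 A coarse net stays accurate on the layer

*Proof of Lemma 3.* Let $[x]\in\mathcal X_b$ be obtained by rounding each coordinate of $x$ down. Extend every hypothesis to $[0,1]^p$ by $h(x)=h([x])$. This gives a finite class of measurable functions and does not increase any VC-dimension. By Theorem 5, for each $j\ge0$ it has a $2^{-j}$-net $N_j$ with respect to $\mu$ such that
$$|N_j|\le\Lambda2^{j(r-1)}.$$

Give each $h\in N_{j+1}$ a parent $h'\in N_j$ with $\mu(h\ne h')\le2^{-j}$. Let $\mathcal A_j$ be the family of these sets $\{h\ne h'\}$. Then
$$\sum_{A\in\mathcal A_j}\mu(A)^r\le\Lambda2^{(j+1)(r-1)}2^{-jr}\le2^r\Lambda2^{-j}.$$
The decay in $j$ is where the assumption on the dimension is used.

Write $\rho=2^{-j_0}$. Since the class is finite, there is a $j\geq j_0$ such that every $h$ agrees almost everywhere with a member of $N_j$. Following parents from that member leads to some $\tilde h\in N_{j_0}$. Up to a null set, $\{h\ne\tilde h\}$ is covered by at most one set from each $\mathcal A_j$ with $j\ge j_0$. By (P1) and the inequality $1-2^{-\kappa}\ge\kappa/2$,
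$$\mathbb E_\theta\max_{h\in\mathcal H}\mathcal D_\theta(h\ne\tilde h)\le K\sum_{j\ge j_0}(2^r\Lambda2^{-j})^\kappa\le\frac{2K}{\kappa}(2^r\Lambda\rho)^\kappa. \tag{4}$$

Given a $(k,t)$-tree $T$, replace every query $h$ by $\tilde h$ to obtain a tree $\tilde T$. This changes $\mathbb E_{\mathcal D_\theta}[yT(x)]$ by at most $2t\max_h\mathcal D_\theta(h\ne\tilde h)$.

Let $\mathcal B$ be the family of intersections of at most $k$ sets of the form $\{h=1\}$ or $\{h=-1\}$ with $h\in N_{j_0}$. Then $|\mathcal B|\le(3\Lambda\rho^{1-r})^k$. The tree $\tilde T$ has at most $2^k$ leaves, and the set of points reaching any one leaf belongs to $\mathcal B$. By (P2),
$$\mathbb E_\theta\max_T\mathbb E_{\mathcal D_\theta}[y\tilde T(x)]\le2^k\,\mathbb E_\theta\max_{B\in\mathcal B}\big|\mathbb E_{\mathcal D_\theta}[y1_B(x)]\big|\le2^k\sqrt{|\mathcal B|\beta}.$$
Together with (4), this bounds $\mathbb E_\theta\max_T\mathbb E_{\mathcal D_\theta}[yT(x)]$ by the first two terms of (3). Fix a $\theta$ for which the maximum is at most this bound.

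Let $\mathcal D$ be the law of $[x]$ under $\mathcal D_\theta$. Rounding changes $z-G(u,\theta)=\eta s$ by at most $L2^{-b}$. Hence $c_\theta([x])\ne y$ with probability at most $L2^{-b}/\eta$, which accounts for the third term. ∎

### 2.2 Points on a random boundary are nearly independent

Lemmas 1 and 2 rest on the same two calculations. Draw $\theta$, and then draw $r$ independent examples $(x_i,y_i)$ from $\mathcal D_\theta$, using $(u_i,s_i)$. Put $\mathbf u=(u_1,\dots,u_r)$ and
$$\Phi_{\mathbf u}(\theta)=\big(G(u_1,\theta),\dots,G(u_r,\theta)\big).$$

For (P1), suppose a set $\mathcal E$ of exceptional pairs $(\mathbf u,\theta)$ and a number $M_0$ satisfy
$$\operatorname{vol}\{\theta:(\mathbf u,\theta)\notin\mathcal E,\ \Phi_{\mathbf u}(\theta)\in Z\}\le M_0\operatorname{vol}(Z) \tag{5}$$
for all $\mathbf u$ and all measurable $Z\subseteq\mathbb R^r$. Let $A_u=\{z:(u,z)\in A\}$. For fixed $u_i$ and $s_i$, all $x_i$ lie in $A$ exactly when $\Phi_{\mathbf u}(\theta)\in\prod_i(A_{u_i}-\eta s_i)$. The expected volume of this product is $\mu(A)^r$. Also, $\mathcal D_\theta(A)^r$ is the probability, given $\theta$, that all $x_i$ lie in $A$. Writing $\Sigma=\sum_{A\in\mathcal A}\mu(A)^r$ and taking a union bound outside $\mathcal E$, we get
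$$\Big(\mathbb E_\theta\max_{A\in\mathcal A}\mathcal D_\theta(A)\Big)^r\le\mathbb E_\theta\max_{A\in\mathcal A}\mathcal D_\theta(A)^r\le\Pr[\mathcal E]+M_0\Sigma. \tag{6}$$
Property (P1) is trivial unless $0<\Sigma<1$, so we assume this below.

For (P2), let $P$ be the law of the pair $\big((u_1,G(u_1,\theta)),(u_2,G(u_2,\theta))\big)$. Let $P_{s_1,s_2}$ be its translate by $\eta s_1$ and $\eta s_2$ in the two $z$-coordinates. Since $\mathbb E[y_1y_2]=0$,
$$\mathbb E_\theta\big(\mathbb E_{\mathcal D_\theta}[y1_B(x)]\big)^2=\mathbb E_{s_1,s_2}\Big[y_1y_2\big(P_{s_1,s_2}(B\times B)-P(B\times B)\big)\Big].$$
So (P2) holds with
$$\beta=\sup_{s_1,s_2}d_{\mathrm{TV}}(P_{s_1,s_2},P), \tag{7}$$
where $d_{\mathrm{TV}}$ is total variation distance.

*Proof of Lemma 1.* Let $Y$ be the matrix with rows $\bar u_1,\dots,\bar u_p$. The map $\Phi_{\mathbf u}$ is affine with determinant $\det Y/(2p)^p$. Moreover, $|\det Y|$ is the product, over $i=2,\dots,p$, of the distance from $u_i$ to the affine span of $u_1,\dots,u_{i-1}$.

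Each such span lies in a hyperplane of $\mathbb R^{p-1}$. A unit normal of that hyperplane has a coordinate of absolute value at least $1/p$. Conditioning on the other coordinates of $u_i$ shows that the distance is below $\tau$ with probability at most $2p\tau$. Thus $\mathcal E=\{|\det Y|<\tau^{p-1}\}$ has probability at most $2p^2\tau$, and (5) holds with $M_0=(2p)^p\tau^{1-p}$.

Take $\tau=2p\Sigma^{1/p}$. The right side of (6) is then at most $(2p^2+1)\tau\le6p^3\Sigma^{1/p}$. As $(6p^3)^{1/p}\le7$ for $p\ge2$, this proves (P1).

For (P2), the first coordinates of $u_1$ and $u_2$ differ by at least $\sqrt\eta$, except with probability at most $2\sqrt\eta$. Fix such $u_1,u_2$. The translation in (7) is then produced by adding
$$v_1=\frac{2p\eta(s_1-s_2)}{u_{1,1}-u_{2,1}}\qquad\text{and}\qquad v_p=2p\eta s_1-v_1u_{1,1}$$
to $\theta_1$ and $\theta_p$, respectively. This moves the uniform law of $\theta$ by at most $|v_1|+|v_p|\le10p\sqrt\eta$ in total variation. Hence (7) is at most $12p\sqrt\eta$. ∎

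For Lemma 2 we use a standard sublevel estimate. If $J$ is real analytic and not identically zero on a connected neighbourhood of a closed cube $Q$, then there are $C,a>0$ with
$$\operatorname{vol}\{w\in Q:|J(w)|<\lambda\}\le C\lambda^a\qquad(0<\lambda\le1). \tag{8}$$
Indeed, near each point, either $J$ or one of its repeated directional derivatives is bounded away from zero. Van der Corput's sublevel lemma [7] and compactness then give (8).

*Proof of Lemma 2.* Take $F$, $\theta^0$ and $M$ from Definition 2. Freeze all but $r$ coordinates of $\theta$, chosen so that the vectors $\nabla_\theta F(x,\theta^0)$, $x\in M$, span $\mathbb R^r$. The set $M$ is a connected analytic manifold. A linear functional that annihilates these vectors on a non-empty open part of $M$ therefore does so on all of $M$. So they span $\mathbb R^r$ on every such part.

Pick a point of $M$, and permute and reflect coordinates so that $\partial_zF>0$ there. By the analytic implicit function theorem, the nearby zeros of $F$ form a graph $z=G(u,\theta)$, and $F$ has the sign of $z-G(u,\theta)$ nearby. Restricting to small boxes and rescaling gives a sheet that is analytic on a neighbourhood of its domain. Since $\nabla_\theta G=-\nabla_\theta F/\partial_zF$, the Jacobian
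$$J(\mathbf u,\theta)=\det D\Phi_{\mathbf u}(\theta)$$
is not identically zero. By (8), the set $\mathcal E=\{|J|<\lambda\}$ has probability at most $C\lambda^a$.

We now check (5), with constants depending only on $G$. The derivatives of $\Phi_{\mathbf u}$ up to order two are bounded uniformly in $\mathbf u$. So wherever $|J|\ge\lambda$, the least singular value of $D\Phi_{\mathbf u}$ is at least $c\lambda$, for some $c>0$. Divide $[0,1]^r$ into $O(\lambda^{-r})$ subcubes on each of which $D\Phi_{\mathbf u}$ varies by at most $c\lambda/2$ in operator norm. On a subcube containing a point with $|J|\ge\lambda$, the map $\Phi_{\mathbf u}$ is injective. By change of variables, that subcube contributes at most $\operatorname{vol}(Z)/\lambda$ to (5). Thus $M_0=O(\lambda^{-r-1})$.

Choosing $\lambda=\Sigma^{1/(r+1+a)}$ in (6) gives (P1) with $\kappa=a/(r(r+1+a))$ and a constant $K$ independent of $\eta$.

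Letting $\lambda\to0$ in (5) and (8) also shows that $(\mathbf u,\Phi_{\mathbf u}(\theta))$ has a density. Since $r\ge2$, its marginal $P$ has a density too. Translation is continuous in $L^1$, so (7) tends to zero with $\eta$. ∎

## 3 Functions of several halfspaces

In this section we prove Theorem 3.

**Upper bound.** Let $P$ be a multilinear polynomial of degree $\Delta$ with $gP>0$, scaled so that the absolute values of its coefficients sum to one. Then $P(c_1,\dots,c_m)$ is a convex combination of signed products of at most $\Delta$ halfspaces. Its product with $g(c_1,\dots,c_m)$ is everywhere at least $\min_y g(y)P(y)>0$. By averaging, these signed products form a $\gamma$-base for some $\gamma>0$. They have VC-dimension $O(p\Delta\lg(2\Delta))$ by the usual growth function bound [4].

For the lower bound, put $n=p-m$ and $\psi(s)=\frac12\operatorname{sign}(s)1_{[-1,1]}(s)$. For a function $\phi$ on $\mathbb R^n\times\mathbb R$ and for $\vartheta\in\mathbb R^{n+1}$, define
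$$T_\omega\phi(\vartheta)=\int_{[0,1]^n}\int_{\mathbb R}\phi\big(u,\langle\vartheta,\bar u\rangle+\omega s\big)\psi(s)\,ds\,du.$$
This measures the jump of $\phi$ across the hyperplane $\vartheta$ at scale $\omega$. The next lemma says that one function can jump across only few hyperplanes. It follows from the Plancherel formula for the Radon transform and is proved in the supplementary material.

**Lemma 4.** *For all $n\ge1$ and $\zeta>0$ there is a $C$ such that, for all $0<\omega\le1$ and all measurable $\phi$ supported on $[0,1]^n\times[-1,n+2]$ with $|\phi|\le1$,*
$$\operatorname{vol}\{\vartheta:|T_\omega\phi(\vartheta)|\ge\zeta\}\le C\omega^n.$$

Let $\mathcal H$ be a $\gamma$-base for $\mathcal C_g$ of VC-dimension $d$, and put $\zeta=\gamma2^{-m-1}$. By a theorem of Erdős [12], there is an $R=R(\zeta,m)$ such that every subset of $\{1,\dots,R\}^m$ of density at least $\zeta$ contains a product of $m$ two-element sets. Let $1/\omega$ be a large integer, and consider the scales
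$$E=\{\omega^2,\omega^4,\dots,\omega^{2R}\}.$$
Constants below may depend on $p,m,d,\gamma$, but not on $\omega$.

Write $x=(u,z)$ with $u\in[0,1]^n$ and $z\in[-1,n+2]^m$. For $\theta=(\theta_1,\dots,\theta_m)$ with each $\theta_i\in[0,1]^{n+1}$, let $c_\theta$ apply $g$ to the signs of $z_i-\langle\theta_i,\bar u\rangle$. For $\sigma\in E^m$, draw $u$ and $s\in[-1,1]^m$ uniformly, and set
$$z_i=\langle\theta_i,\bar u\rangle+\sigma_is_i,\qquad y_i=\operatorname{sign}(s_i).$$
For $S\subseteq\{1,\dots,m\}$, let $\chi_S(y)=\prod_{i\in S}y_i$ and $\hat h_{\theta,\sigma}(S)=\mathbb E[h(x)\chi_S(y)]$.

As before, we replace each $h$ by $x\mapsto h([x])$, where $[x]$ is the rounding of $x$ to a finite grid. We take the grid so fine that, for all $\theta$ and $\sigma$ and conditioned on any $y$, we have $c_\theta([x])=g(y)$ with probability at least $1-\gamma/2$.

**One hypothesis works at many scales.** Fix $\theta$. By the minimax theorem, some convex combination $f$ of hypotheses satisfies $c_\theta f\ge2\gamma$ on the grid. Hence $g(y)\mathbb E[f(x)\mid y]\ge\gamma$ for all $y$ and $\sigma$.

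By linear programming duality and the definition of $\Delta$, there is a distribution $\nu$ on $\{-1,1\}^m$ with $\mathbb E_\nu[g\chi_S]=0$ whenever $|S|<\Delta$. Expand $\mathbb E[f(x)\mid y]=\sum_S\hat f_{\theta,\sigma}(S)\chi_S(y)$, multiply by $g(y)$ and average over $\nu$. This gives
$$\sum_{|S|\ge\Delta}|\hat f_{\theta,\sigma}(S)|\ge\gamma\qquad\text{for all }\sigma\in E^m.$$

By convexity and averaging, there are $h\in\mathcal H$ and $S$ with $|S|\ge\Delta$ such that the mean of $|\hat h_{\theta,\sigma}(S)|$ over $\sigma$ is at least $2\zeta$. So it is at least $\zeta$ for a $\zeta$-fraction of all $\sigma$. By the choice of $R$, there are scales $\eta_i\le\omega^2\delta_i$ in $E$ such that
$$|\hat h_{\theta,\sigma}(S)|\ge\zeta\qquad\text{for all }\sigma\in\prod_{i=1}^m\{\eta_i,\delta_i\}. \tag{9}$$
There are at most $2^mR^{2m}$ choices for $S$ and the scales. Fix one for which the set $\Theta$ of those $\theta$ admitting an $h$ with (9) has volume at least $c_0=2^{-m}R^{-2m}$.

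**Separating the hyperplanes.** Tile the parameter cube by boxes whose sides have length $\eta_i/\omega$ in the coordinates of $\theta_i$. Choose a tile in which $\Theta$ has density at least $c_0$, and parametrize it by
$$\theta_i=\theta_i^0+(\eta_i/\omega)\vartheta_i,\qquad\vartheta_i\in[0,1]^{n+1}.$$

For $i\in S$, define a distribution $\mu_i$ on points $x$. Draw $u$, $v\in[-1,n+2]$ and the $s_j\in[-1,1]$ uniformly, and set
$$z_i=\langle\theta_i^0,\bar u\rangle+(\eta_i/\omega)v,\qquad z_j=\langle\theta_j^0,\bar u\rangle+\delta_js_j\quad(j\ne i).$$
Let
$$\phi_{h,i}(u,v)=\mathbb E_{\mu_i}\Big[h(x)\prod_{j\in S\setminus\{i\}}\operatorname{sign}(s_j)\ \Big|\ u,v\Big],$$
extended by zero. Neither $\mu_i$ nor $\phi_{h,i}$ depends on the position of $\theta$ within the tile.

Let $\sigma^i$ have $i$-th entry $\eta_i$ and $j$-th entry $\delta_j$ for $j\ne i$. If $\theta_j=\theta_j^0$ for all $j\ne i$, then $\hat h_{\theta,\sigma^i}(S)=T_\omega\phi_{h,i}(\vartheta_i)$ by substitution. In general, moving $\theta_j$ to $\theta_j^0$ shifts the $j$-th hyperplane by at most $(n+1)\eta_j/\omega\le(n+1)\omega\delta_j$. The variable $z_j$ is integrated against a copy of $\psi$ or $|\psi|$ at scale $\delta_j$, and a shift by $\tau$ changes $\psi$ or $|\psi|$ by at most $2\tau$ in $L^1$. Therefore
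$$\big|\hat h_{\theta,\sigma^i}(S)-T_\omega\phi_{h,i}(\vartheta_i)\big|\le2m(n+1)\omega\le\zeta/4 \tag{10}$$
for small $\omega$. Also, since $|\psi|\le1/2$, all $h,h'$ satisfy
$$\big|T_\omega\phi_{h,i}(\vartheta_i)-T_\omega\phi_{h',i}(\vartheta_i)\big|\le\frac{n+3}{\omega}\,\mu_i(h\ne h'). \tag{11}$$

**Combining the bounds.** Let $N$ be a net of $\mathcal H$ of radius $\zeta\omega/(4m(n+3))$ with respect to the average of the $\mu_i$, $i\in S$. By Theorem 5, we can take $|N|=O(\omega^{-d})$. By (9), (10) and (11), every $\theta\in\Theta$ in our tile has some $h\in N$ with
$$|T_\omega\phi_{h,i}(\vartheta_i)|\ge\zeta/2\qquad\text{for all }i\in S.$$
For a fixed $h$, these conditions concern separate variables $\vartheta_i$. By Lemma 4, they hold together on a fraction $O(\omega^{n|S|})$ of the tile. Hence $c_0=O(\omega^{n\Delta-d})$. Letting $\omega\to0$ gives $d\ge n\Delta$, which proves Theorem 3. ∎

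## 4 Finite classes

In this section we prove Theorem 4.

**Upper bound.** Let $Q=\lfloor1/(4\gamma)\rfloor\ge2$. For every $c\in\mathcal C$, colour the points of $\mathcal X$ with $Q$ colours, with all choices uniform and independent. Let $h_{c,i}(x)=1$ exactly when $c(x)=1$ and $x$ has colour $i$ in the colouring for $c$. Let $\mathcal H$ consist of these functions and the constant $1$. The identity
$$\frac{(Q-1)+\sum_{i=1}^Qh_{c,i}}{2Q-1}=\frac{c}{2Q-1}$$
writes $c/(2Q-1)$ as a convex combination of members of $\mathcal H$. Since $1/(2Q-1)\ge2\gamma$, the class $\mathcal H$ is a $\gamma$-base.

To bound its dimension, put
$$a=\lceil\lg\lg|\mathcal X|\rceil+2,\qquad j=\lceil\log_Q|\mathcal C|\rceil+a+1,\qquad s=j+a.$$
Suppose a set of $s$ points is shattered. Then each of its $j$-element subsets is cut out by some $h_{c,i}$, and so is monochromatic in the colouring for $c$. Any two such subsets intersect, because $2j>s$. Different hypotheses belonging to one concept have disjoint positive sets, so different subsets need different concepts.

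By independence and a union bound over these concepts, a given set of $s$ points is shattered with probability at most
$$\big(|\mathcal C|Q^{1-j}\big)^{\binom sa}\le2^{-\binom sa}.$$
Finally,
$$\binom sa\ge\frac sa\binom{2a}{a-1}\ge s2^{a-1}\ge2s\lg|\mathcal X|.$$
There are at most $|\mathcal X|^s$ sets of $s$ points, so with positive probability none is shattered. The VC-dimension is then at most $s-1$, which gives the stated bound.

**Lower bound.** Let $\mathcal H$ be a $\gamma$-base for parities of VC-dimension $d$, and take a $(\gamma/2)$-net under the uniform distribution. Every parity has correlation at least $\gamma$ with a member of the net. By Parseval's identity, one function has such a correlation with at most $\gamma^{-2}$ parities. Theorem 5 gives
$$|\mathcal C|\le\gamma^{-2}e(d+1)(4e/\gamma)^d\le(8e/\gamma)^{d+2}.$$
Taking logarithms finishes the proof. ∎

## 5 Conclusion

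The optimal bound for boosting charges for the dimension of the weak learner and for its lack of accuracy. We have shown that for halfspaces and polynomial threshold functions, giving up accuracy saves at most one dimension, and none for bases closed under negation. For functions of several halfspaces, the possible saving is governed by the threshold degree. These results concern the complexity of weak hypotheses. They leave open that a weak hypothesis is computationally easier to find than an accurate one.

Some gaps remain. For bases that are not closed under negation, the weak dimension of halfspaces in $\mathbb R^p$ is $p$ or $p+1$, and we have not decided which. The bounds in Theorem 3 differ by a factor $O(\lg(2\Delta))$ for $p\geq2m$, and the theorem says nothing for $p\le m$. We have not optimized the factor $p^3$ in Theorem 2.

A broader question is whether the weak dimension of an arbitrary class has a combinatorial characterization. Properties (P1) and (P2) make sense without any geometry and may be a starting point.

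## Supplementary material

### A.1 Proof of Lemma 4

We first remove the low frequencies of $\psi$. Let $\Psi$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $\Psi_a(s)=a\Psi(as)$. The Fourier transform of $\psi_0=\psi-\psi*\Psi_a$ vanishes on $[-a,a]$. Since $\psi$ has integral zero, $L^1$ norm one and support in $[-1,1]$,
$$\|\psi-\psi_0\|_1\le\sup_{|s|\le1}\|\Psi_a(\cdot-s)-\Psi_a\|_1\le a\|\Psi'\|_1.$$
Choose $a>0$ so that this is at most $\zeta/2$. Define $T^0_\omega$ like $T_\omega$, with $\psi_0$ in place of $\psi$. Then $|T_\omega\phi-T^0_\omega\phi|\le\zeta/2$ everywhere.

Write $\vartheta=(w,w_0)$ with $w\in\mathbb R^n$. The Fourier transform of $w_0\mapsto T^0_\omega\phi(w,w_0)$ at frequency $\xi$ is $\hat\phi(-\xi w,\xi)\,\hat\psi_0(-\omega\xi)$. Plancherel's theorem and the substitution $\xi'=-\xi w$ give
$$\|T^0_\omega\phi\|_2^2=\iint|\hat\phi(\xi',\xi)|^2\,\frac{|\hat\psi_0(-\omega\xi)|^2}{|\xi|^n}\,d\xi'\,d\xi\le\|\psi_0\|_1^2\,(\omega/a)^n\,\|\phi\|_2^2.$$
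The last step uses that the integrand vanishes for $|\xi|\le a/\omega$. Since $\|\phi\|_2^2\le n+3$, Chebyshev's inequality at level $\zeta/2$ proves the lemma. ∎

### A.2 Boundary ranks of the examples

**Polynomial thresholds.** Let $F(\cdot,\theta)$ be the polynomial of degree at most $q$ with coefficient vector $\theta$. Take $F(\cdot,\theta^0)=z-u_1^q$, and let $M$ be its zero set. A vector is orthogonal to all $\nabla_\theta F(x,\theta^0)$, $x\in M$, exactly when the polynomial it describes vanishes on $M$. Such a polynomial is divisible by $z-u_1^q$, and by its degree it is a scalar multiple. So the span has codimension one. The case $q=1$ gives halfspaces.

**Tanh networks.** Use the subfamily
$$F(u,z,\theta)=\tanh z-a_0-\sum_{j=1}^{n-1}a_j\tanh\langle w_j,\bar u\rangle,$$
which has $(n-1)(p+1)+1$ parameters. Choose $\theta^0$ so that all $a_j\ne0$, $\sum_j|a_j|<1$, and the sets $\{\langle w_j,\bar u\rangle=0\}$ are distinct hyperplanes. The boundary is then a smooth graph over all of $\mathbb R^{p-1}$.

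It remains to show that the partial derivatives in $\theta$ are linearly independent functions of $u$. This is known [14], and we recall the argument. A dependence has the form
$$\alpha_0+\sum_j\Big(\alpha_j\tanh\langle w_j,\bar u\rangle+A_j(u)\operatorname{sech}^2\langle w_j,\bar u\rangle\Big)=0,$$
with real numbers $\alpha_j$ and real affine functions $A_j$. Continue it to complex $u$. At a generic point of the complex hyperplane $\langle w_j,\bar u\rangle=i\pi/2$, only the $j$-th term can be singular. The double pole forces $A_j$ to vanish on this hyperplane. So $A_j$ is a multiple of $\langle w_j,\bar u\rangle-i\pi/2$, and being real, it is zero. The simple pole then forces $\alpha_j=0$, and finally $\alpha_0=0$.

### A.3 Proof of Corollary 1

For the first part, the sets $\{(u,z):z>\langle\theta,\bar u\rangle\}$ with $\theta\in\mathbb R^p$ form a class of VC-dimension $p$ [10] and boundary rank at least $p$. Apply Theorem 1.

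For the second part, Alice holds the restriction of a halfspace to $\mathcal X_b$, Bob holds a point of $\mathcal X_b$, and they must compute its label. This matrix has sign-rank at most $p+1$, and it has $2^{O_p(b)}$ rows and columns.

At each node of a protocol, Alice picks a row and Bob a column of some matrix of sign-rank at most $p$, and both learn the entry. As functions of Bob's point, the possible answers at that node lie in a class of VC-dimension at most $p$ that is closed under negation. By the splitting in Section 1.1, they lie in a union of two classes of VC-dimension less than $p$.

A protocol with $k$ queries has fewer than $2^k$ query nodes. It therefore writes every halfspace as a $(k,2^k)$-tree over a union of $2^{k+1}$ such classes. Theorem 2 with $\gamma=1/4$ gives $b=O_p(k^2)$. ∎
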